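# Boţ–Nguyen Acceleration Can Destroy Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Gao showed that, for a linear nonexpansive operator, the Boţ–Nguyen iterates are weighted means of the Picard iterates and converge strongly when the parameter $\alpha$ equals $4$. We show how this link breaks down without linearity. We construct a firmly nonexpansive, positively homogeneous operator on $\ell^2$ whose Picard and Krasnoselskii–Mann iterates converge strongly from every starting point. Yet, from a dense $G_\delta$ set of starting points, its Boţ–Nguyen iterates converge only weakly, for all $\alpha>2$ at once. A second operator has the opposite behaviour. Neither can be a proximal mapping: for a proximal mapping with a fixed point, the Boţ–Nguyen iterates converge strongly from every starting point if and only if the Picard iterates do.

## 1 Introduction

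In what follows,

$$\boxed{X \text{ is a real Hilbert space,}}$$

and $T\colon X\to X$ is nonexpansive with $\operatorname{Fix}T\neq\varnothing$. We compare two ways of finding a fixed point. Both start from $x_1:=x_0\in X$. The *Krasnoselskii–Mann (KM) iteration* is

$$x_{n+1}:=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad\text{where }\lambda_n\in[0,1]\text{ and }\textstyle\sum_n\lambda_n=\infty. \tag{1}$$

The choice $\lambda_n\equiv1$ gives the Picard iteration. The *Boţ–Nguyen (BN) iteration* with parameter $\alpha>2$ is

$$x_{n+1}:=\Big(1-\frac{\alpha}{2(n+\alpha)}\Big)x_n+\frac{\alpha}{2(n+\alpha)}Tx_n+\frac{n}{n+\alpha}(Tx_n-Tx_{n-1}). \tag{2}$$

If $T$ is firmly nonexpansive, then (1) converges weakly to a fixed point [2, Section 5.2]. For (2), the following is known.

**Fact 1.1 (Boţ–Nguyen).** [7, Theorems 3.4 and 3.5] *The BN iterates converge weakly to a fixed point of $T$, and $\|x_n-Tx_n\|=o(1/n)$.*

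Call $(c_{n,k})_{0\le k\le n}$ a *weight matrix* if its entries are nonnegative, each row sums to $1$, and each column tends to $0$.

**Fact 1.2 (Bauschke–Gao).** [3, Theorems 4.4, 4.5 and 5.5] *For every $\alpha>2$ there is a weight matrix such that, whenever $T$ is linear, the BN iterates satisfy*
$$x_{n+1}=\sum_{k=0}^n c_{n,k}T^kx_0\rightharpoonup P_{\operatorname{Fix}T}x_0 .$$
*The convergence is strong if $\alpha=4$.*

Thus, for linear $T$, acceleration is harmless: if the Picard iterates converge strongly, then so do the BN iterates. We ask whether this consequence of the ergodic representation survives for nonlinear $T$.

The counterexamples to strong convergence that we know of do not address this question. Those of Genel and Lindenstrauss [8], Güler [9] and Hundal [10] concern unaccelerated iterations. Bauschke and Tung [5] constructed firmly nonexpansive operators with a Picard orbit that converges only weakly; depending on the construction, its Cesàro means do or do not converge strongly. The closest result is their recent proof that FISTA may converge only weakly [6]. That example works for all nonnegative momentum coefficients, including zero, so the failure is present before the method is accelerated. For (2), Zhang, Zhou and Zhang [13] showed that the limit can differ from $P_{\operatorname{Fix}T}x_0$ when $\operatorname{Fix}T$ is not affine.

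Our **main results** are as follows. The operators in R1 and R2 act on $\ell^2$, are firmly nonexpansive and positively homogeneous, and have $0$ as their only fixed point.

- **R1** There is an operator for which *every* KM iteration converges strongly from *every* starting point, while from a dense $G_\delta$ set of starting points the BN iteration converges strongly for *no* $\alpha>2$ (Theorem 5.1).
- **R2** There is an operator for which the BN iteration converges strongly for every $\alpha>2$ and every starting point, while on an open dense set no KM iteration does. The means of the Picard iterates under a prescribed weight matrix can be made to fail as well (Theorem 5.3).
- **R3** For a proximal mapping with a fixed point, the BN iteration converges strongly from every starting point if and only if the Picard iteration does (Theorem 6.1).

The construction borrows three ideas. Chaining finite-dimensional pieces with widely separated weights goes back to Baillon [1]. Turning a vector by many small projections, with little loss of norm, is the mechanism of [8] and [10]. The arrangement of the pieces in R1 imitates the quantum Zeno interferometer of Kwiat et al. [11].

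Section 2 puts the two iterations in a common framework. In Section 3 we assemble an operator from finite-dimensional pieces, which are supplied in Section 4. R1 and R2 are proved in Section 5, and R3 in Section 6. For background and notation we refer to [2].

## 2 Two Methods in One Framework

### The Anchor Form

Given $\alpha>2$, set

$$\boxed{\beta:=\frac\alpha2,\qquad \nu:=\frac{\beta-1}{\alpha-1}\in\left]0,\tfrac12\right[,\qquad \rho_n:=\frac{n+1}{n+\alpha},\qquad \delta_\alpha:=\frac{\alpha-2}{1024\,\alpha^2}.}$$

We first rewrite (2) using only convex combinations. Continuous-time counterparts of this form, and of the energy in (6) below, appear in [13, (3.2) and (3.7)].

**Lemma 2.1 (anchor form).** *Let $(x_n)$ be the BN iterates and define $a_n$ by $\beta a_n:=(n+\beta)x_n-nTx_{n-1}$. Then $a_1=x_0+(x_0-Tx_0)/\beta$ and, for $n\geq1$,*

$$x_{n+1}=\frac{(n+\beta)Tx_n+\beta a_n}{n+\alpha},\qquad a_{n+1}=\frac{(\beta-1)x_{n+1}+(n+1)a_n}{n+\beta}. \tag{3}$$

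*Proof.* The first identity is (2). Solve it for $Tx_n$, substitute into the definition of $a_{n+1}$, and use $(n+1+\beta)(n+\beta)-(n+1)(n+\alpha)=\beta(\beta-1)$. ∎

A *method* is either the recursion (3) for some $\alpha>2$, or the recursion (1) for some $(\lambda_n)$, with $a_n:=x_n$. A *$T$-orbit* is a sequence of states $\mathbf x_n=(x_n,a_n)$, $n\ge1$, that obeys the recursion. Its initial state need not be the one in Lemma 2.1. We write

$$|(x,a)|:=\max\{\|x\|,\|a\|\},\qquad \hat v:=(v,v),\qquad d_n:=a_n-x_n .$$

The *clock* of a method is $\tau_n:=n-1$ for BN and $\tau_n:=\sum_{i<n}\lambda_i$ for KM. In both cases $\tau_1=0$, $0\le\tau_{n+1}-\tau_n\le1$ and $\tau_n\to\infty$.

Let $\mathcal M_j$ consist of all KM methods and of the BN methods with $\delta_\alpha\ge1/j$. These classes increase with $j$, and every method belongs to one of them.

**Lemma 2.2 (stability).** *Fix a method and a $T$-orbit $(\mathbf x_n)$.*

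1. *If $C$ is convex, $T(C)\subseteq C$ and $\mathbf x_1\in C\times C$, then $\mathbf x_n\in C\times C$ for all $n$.*
2. *If $(\mathbf x'_n)$ is an $S$-orbit for another operator $S$, and $m<n$, then*
$$|\mathbf x_n-\mathbf x'_n|\le|\mathbf x_m-\mathbf x'_m|+(\tau_n-\tau_m)\max_{m\le i<n}\|Tx_i'-Sx_i'\|. \tag{4}$$
3. *If $p\in\operatorname{Fix}T$, then $|\mathbf x_n-\hat p|$ is nonincreasing.*
4. *If $\mathbf x_1=\hat v$, then $|\mathbf x_n-\hat v|\le\tau_n\|Tv-v\|$.*

*Proof.* All updates are convex combinations, which gives (i). Together with $\|Tx_i-Sx'_i\|\le\|x_i-x'_i\|+\|Tx'_i-Sx'_i\|$, this also gives (ii). For (iii) and (iv), apply (ii) with $S=\operatorname{Id}$ and a constant orbit. ∎

### An Energy Identity

**Lemma 2.3 (energy identity).** *Let $(\mathbf x_n)$ obey (3), and set $A:=\operatorname{Id}-T$ and $h_n:=a_n-Tx_n$. Suppose that $v_{n+1}=v_n-\nu Av_n$, and put*
$$V_n:=\nu\|x_n-v_n\|^2+(1-\nu)\|a_n-v_n\|^2.$$
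*Then $d_{n+1}=\rho_nh_n$ and*

$$V_{n+1}=V_n-\nu\big(\|x_n-v_n\|^2-\|Tx_n-Tv_n\|^2\big)+\nu(1-\nu)\big(\rho_n^2\|h_n\|^2-\|h_n-Av_n\|^2\big). \tag{5}$$

*If $T$ is firmly nonexpansive and $v_n\equiv p\in\operatorname{Fix}T$, then $(V_n)$ is nonincreasing and*

$$\nu\sum_{n\ge1}\|Ax_n\|^2+(\beta-1)\sum_{n\ge2}\frac{\|d_n\|^2}{n}\le V_1-\lim_nV_n. \tag{6}$$

*Proof.* By (3), $x_{n+1}=Tx_n+\frac{\beta}{n+\alpha}h_n$ and $d_{n+1}=\frac{n+1}{n+\beta}(a_n-x_{n+1})=\rho_nh_n$. Since $1-\nu=\beta/(\alpha-1)$, we obtain
$$\nu x_{n+1}+(1-\nu)a_{n+1}=Tx_n+(1-\nu)h_n=\nu Tx_n+(1-\nu)a_n .$$
Subtracting $v_{n+1}=\nu Tv_n+(1-\nu)v_n$ yields
$$\nu(x_{n+1}-v_{n+1})+(1-\nu)(a_{n+1}-v_{n+1})=\nu(Tx_n-Tv_n)+(1-\nu)(a_n-v_n).$$
Apply $\|\nu y+(1-\nu)z\|^2=\nu\|y\|^2+(1-\nu)\|z\|^2-\nu(1-\nu)\|y-z\|^2$ to both sides to get (5).

For (6), firm nonexpansiveness gives $\|x_n-p\|^2-\|Tx_n-p\|^2\ge\|Ax_n\|^2$. Moreover, $\rho_n^{-2}-1\ge2(\alpha-1)/(n+1)$, so
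$$\nu(1-\nu)(1-\rho_n^2)\|h_n\|^2\ge(\beta-1)\frac{\|d_{n+1}\|^2}{n+1}.$$
Now sum (5). ∎

### Uniform Convergence in Finite Dimensions

**Lemma 2.4.** *Let $S$ be firmly nonexpansive and positively homogeneous on a finite-dimensional space. For every method, every $S$-orbit converges to some $\hat p$ with $p\in\operatorname{Fix}S$. Given $j\ge1$ and $\varepsilon>0$, there is $t$ such that, for all methods in $\mathcal M_j$ and all $S$-orbits,*
$$\tau_n\ge t\quad\Rightarrow\quad|\mathbf x_n-\hat p|\le\varepsilon|\mathbf x_1|.$$

*Proof.* By homogeneity we may assume $|\mathbf x_1|=1$. Then $|\mathbf x_n|\le1$, because $S0=0$. By compactness there is $\eta\in\left]0,\varepsilon/4\right]$ such that $\|x\|\le1$ and $\|x-Sx\|\le\eta$ imply $\operatorname{dist}(x,\operatorname{Fix}S)\le\varepsilon/4$.

For KM we have $d_i=0$ and $\|x_{i+1}\|^2\le\|x_i\|^2-\lambda_i\|x_i-Sx_i\|^2$. Hence $\sum_i\lambda_i\|x_i-Sx_i\|^2\le1$. For BN methods in $\mathcal M_j$ we have $\beta-1\ge\nu\ge\delta_\alpha\ge1/j$, and (6) gives
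$$\sum_{i\ge2}\frac{\|x_i-Sx_i\|^2+\|d_i\|^2}{i}\le j.$$
So there is $t$, depending only on $\eta$ and $j$, such that whenever $\tau_n\ge t$, some $i\le n$ satisfies $\|x_i-Sx_i\|\le\eta$ and $\|d_i\|\le\eta$. Then $|\mathbf x_i-\hat q|\le\varepsilon/2$ for some $q\in\operatorname{Fix}S$. By Lemma 2.2(iii), the same holds at all later indices.

As $\varepsilon$ is arbitrary, the orbit is Cauchy and its limit has the stated form. Since $\|p-q\|\le\varepsilon/2$, the estimate follows. ∎

For a fixed method, the *limit map* of $S$ sends $v$ to the point $p$ obtained from $\mathbf x_1=\hat v$. This map is positively homogeneous and does not increase norms.

## 3 Cascades

**Definition 3.1 (cascade).** A *cascade* consists of nonexpansive, positively homogeneous operators $G_1,G_2,\dots$ on $X$, called *gates*, and finite-dimensional subspaces $X_1\subseteq X_2\subseteq\cdots$ with dense union. With $C_0:=X$ and $C_k:=\operatorname{Fix}G_k$, we require:

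- **(C1)** $G_k(X_k)\subseteq X_k$, and $G_k(x+y)=G_kx+y$ for $x\in X_k$ and $y\perp X_k$.
- **(C2)** $C_k\subseteq C_{k-1}$ and $G_k(C_{k-1})\subseteq C_{k-1}$.
- **(C3)** There are indices $k_1<k_2<\cdots$ and unit vectors $e_j$ such that $C_{k_j}\cap X_{k_j}=\mathbb R_+e_j$ and $e_{j+1}\perp X_{k_j}$.

### The Operator of a Cascade

Given a cascade, we choose positive weights with $\mu_1\le\frac14$ and $\mu_{k+1}\le\mu_k/2$, and define

$$\boxed{T:=\operatorname{Id}-\sum_{k\ge1}\mu_k(\operatorname{Id}-G_k).} \tag{7}$$

We also set
$$T_k:=\operatorname{Id}-\sum_{i\le k}\mu_i(\operatorname{Id}-G_i),\qquad S_k:=\operatorname{Id}-\mu_k(\operatorname{Id}-G_k).$$
Since $\sum_k\mu_k\le\frac12$, all these operators are firmly nonexpansive. They are positively homogeneous, and $\operatorname{Id}-T$ is $4\mu_1$-Lipschitz. Both $T_k$ and $S_k$ leave $X_k$ invariant.

From $\langle x,x-G_ix\rangle\ge\frac12\|x-G_ix\|^2$ we get $\operatorname{Fix}T_k=C_k$ and $\operatorname{Fix}T=\bigcap_kC_k$. Let $P_j$ be the projector onto $X_{k_j}$. If $x\in\operatorname{Fix}T$, then $P_{j+1}x\in\mathbb R_+e_{j+1}$ by (C1) and (C3), and so $P_jx=0$ for all $j$. Therefore
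$$\operatorname{Fix}T=\{0\}.$$

The weights are chosen recursively, starting from any $\mu_1\in\left]0,\frac14\right]$ and $t_0:=0$. Given $\mu_1,\dots,\mu_k$:

1. Pick $t_k\ge t_{k-1}$ that serves as $t$ in Lemma 2.4 for both $T_k|_{X_k}$ and $S_k|_{X_k}$, with the class $\mathcal M_k$ and $\varepsilon=2^{-k}$.
2. Pick any integer $t'_k\ge t_k+1$.
3. Pick $\mu_{k+1}\in\left]0,\mu_k/2\right]$ with $4\mu_{k+1}t'_k\le2^{-k}$.

The last choice guarantees

$$t'_k\|Tx-T_kx\|\le2^{-k}\|x\|\qquad(x\in X). \tag{8}$$

Now fix a method, and let $\Phi_k$ be the limit map of $S_k|_{X_k}$. Its values lie in $C_k\cap X_k$. By (C3), the *transmission factors* $\theta_j\in[0,1]$ are well defined by

$$\Phi_{k_{j+1}}\circ\cdots\circ\Phi_{k_j+1}(e_j)=\theta_je_{j+1}. \tag{9}$$

### Transmission Factors Decide Strong Convergence

Set
$$g_j(x):=\tfrac12\langle x,e_j\rangle-\|x-P_jx\|-13\cdot2^{-j}\|x\|,\qquad O_J:=\bigcup_{j\ge J}\{x\mid g_j(x)>0\}.$$
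Each $O_J$ is open. It is also dense, because $g_j(x+se_j)\to s/2$ whenever $x\in\bigcup_kX_k$ and $s>0$.

**Proposition 3.2.** *Let $J\ge2$, fix a method in $\mathcal M_J$, and let $(x_n)$ be its iterates (1) or (2) for the operator (7).*

1. *If $\limsup_j\theta_j<1$, then $x_n\to0$ for every $x_0\in X$.*
2. *If $\theta_j\ge1-2^{-j}$ for all $j\ge J$, then $x_n\not\to0$ for every $x_0\in O_J$.*

*Proof.* Let $n(k)$ be the first index with $\tau_{n(k)}\ge t_k$. Then $\tau_{n(k)}\le t'_k$.

**Step 1: One gate.** We claim that, for $k\ge J$ and $v\in C_{k-1}\cap X_k$,

$$|\mathbf x_{n(k)}-\widehat{\Phi_kv}|\le|\mathbf x_{n(k-1)}-\hat v|+3\cdot2^{-k}\|v\|. \tag{10}$$

Let $(\mathbf x'_n)$ be the $S_k$-orbit with $\mathbf x'_1=\hat v$. It has norm at most $\|v\|$. By (C2) it stays in $C_{k-1}$, where $S_k$ and $T_k$ agree. We have
$$\begin{aligned}
|\mathbf x'_{n(k-1)}-\hat v|&\le2\mu_kt'_{k-1}\|v\|\le2^{-k}\|v\| &&\text{by Lemma 2.2(iv)},\\
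|\mathbf x_{n(k)}-\mathbf x'_{n(k)}|&\le|\mathbf x_{n(k-1)}-\mathbf x'_{n(k-1)}|+2^{-k}\|v\| &&\text{by (4) and (8)},\\
|\mathbf x'_{n(k)}-\widehat{\Phi_kv}|&\le2^{-k}\|v\| &&\text{by the choice of }t_k.
\end{aligned}$$
Together these give (10).

**Step 2: The initial state.** Fix $j\ge J$. We have $\mathbf x_1=(x_0,x_0+b)$, where $b=0$ for KM and $b=(x_0-Tx_0)/\beta$ for BN. In particular, $|\mathbf x_1|\le2\|x_0\|$. Since $x_0-T_kx_0\in X_k$, inequality (8) gives $\operatorname{dist}(b,X_k)\le2^{-k}\|x_0\|$. Taking $k=k_{j-1}\ge j-1$, we find

$$\max\{|\langle b,e_j\rangle|,\ \|b-P_jb\|\}\le2^{1-j}\|x_0\|. \tag{11}$$

**Step 3: The orbit comes close to the ray $\mathbb R_+e_j$.** Let $k=k_j$, and let $(\mathbf x'_n)$ now be the $T_k$-orbit with $\mathbf x'_1=(P_jx_1,P_ja_1)$. By (C3) it converges to $r_j\hat e_j$, where $0\le r_j\le2\|x_0\|$. By (4), (8), (11) and the choice of $t_k$,

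$$t_k\le\tau_n\le t'_k\quad\Rightarrow\quad|\mathbf x_n-r_j\hat e_j|\le\|x_0-P_jx_0\|+6\cdot2^{-j}\|x_0\|. \tag{12}$$

For every $s\ge0$, the point $se_j$ is fixed by $T_k$. Hence $s-r_j\le|\mathbf x'_1-s\hat e_j|$. Since $\|y-se_j\|=s-\langle y,e_j\rangle+o(1)$ as $s\to\infty$, it follows that

$$r_j\ge\min\{\langle x_1,e_j\rangle,\langle a_1,e_j\rangle\}\ge\langle x_0,e_j\rangle-2^{1-j}\|x_0\|. \tag{13}$$

**Step 4: Conclusion.** Start from (12) at $n=n(k_j)$ and apply (10) for $k=k_j+1,\dots,k_l$. The additional errors total at most $3\cdot2^{-j}r_j$. Thus, for all $l>j$,

$$|\mathbf x_{n(k_l)}-r_j\theta_j\cdots\theta_{l-1}\hat e_l|\le\eta_j:=\|x_0-P_jx_0\|+12\cdot2^{-j}\|x_0\|. \tag{14}$$

(i): The products tend to $0$ as $l\to\infty$, and $|\mathbf x_n|$ is nonincreasing. Hence $\lim_n|\mathbf x_n|\le\eta_j$. Now let $j\to\infty$.

(ii): Choose $j\ge J$ with $g_j(x_0)>0$. The products are at least $1-2^{1-j}\ge\frac12$. By (13) and (14), $\|x_{n(k_l)}\|\ge r_j/2-\eta_j\ge g_j(x_0)$ for all $l>j$.

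It remains to see that $n(k_l)\to\infty$. The same estimates give $\langle x_{n(k_l)},e_l\rangle\ge g_j(x_0)$. Since $(e_l)$ is orthonormal, no index occurs infinitely often among the $n(k_l)$. ∎

## 4 Projections, Transfers, and Turns

We need one device that all methods treat alike and one that tells them apart. All spaces in this section are finite-dimensional, and

$$\boxed{0<\mu\le\tfrac12.}$$

**Lemma 4.1 (projection).** *If $C$ is a nonempty closed convex cone, then for every method the limit map of $(1-\mu)\operatorname{Id}+\mu P_C$ is $P_C$.*

*Proof.* The projector is constant on the segment $[v,P_Cv]$. This segment is therefore invariant, and $P_Cv$ is the only fixed point in it. ∎

Nested projections can move a vector into fresh coordinates, and apply an orthogonal map to it, with almost no loss of norm.

**Lemma 4.2 (transfer).** *Let $K:=\mathbb R^3_+$, let $U$ be an orthogonal map of $\mathbb R^3$, and let $D$ be a nonempty closed convex cone with $U(D)\subseteq K$. For $0\le\varphi\le\pi/2$, set*
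$$W_\varphi:=\{(p,q)\in D\times K\mid(\cos\varphi)q-(\sin\varphi)Up\in K\}.$$
*These cones decrease as $\varphi$ increases, and $W_{\pi/2}=\{0\}\times K$. If $v\in D$, then projecting $(v,0)$ successively onto $W_{i\pi/(2M)}$, $i=1,\dots,M$, gives*
$$\cos^M\!\big(\tfrac{\pi}{2M}\big)\,(0,Uv).$$

*Proof.* Let $0\le\psi<\varphi\le\pi/2$. Monotonicity follows from
$$(\cos\psi)q-(\sin\psi)Up=\frac{\sin\psi}{\sin\varphi}\big((\cos\varphi)q-(\sin\varphi)Up\big)+\frac{\sin(\varphi-\psi)}{\sin\varphi}\,q.$$
The formula for $W_{\pi/2}$ follows from $K\cap(-K)=\{0\}$.

Put $u_\varphi:=((\cos\varphi)v,(\sin\varphi)Uv)\in W_\varphi$ and $z_\varphi:=((\sin\varphi)v,-(\cos\varphi)Uv)$. Then $z_\varphi\perp u_\varphi$, and for $(p,q)\in W_\varphi$,
$$\langle z_\varphi,(p,q)\rangle=-\langle Uv,(\cos\varphi)q-(\sin\varphi)Up\rangle\le0.$$
Since $u_\psi=\cos(\varphi-\psi)u_\varphi+\sin(\varphi-\psi)z_\varphi$, we conclude that $P_{W_\varphi}u_\psi=\cos(\varphi-\psi)u_\varphi$. Now iterate. ∎

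For $0<\omega\le\frac12$, define the *turn* $H_\omega\colon\mathbb R^2\to\mathbb R^2_+$ as follows. First project onto $\mathbb R^2_+$. Then keep the radius and replace the polar angle $\varphi$ by $\min\{\varphi+\omega,\pi/2\}$.

The second step does not increase the angle between two vectors, so $H_\omega$ is nonexpansive. It is positively homogeneous, and $\operatorname{Fix}H_\omega=\{0\}\times\mathbb R_+$.

**Lemma 4.3 (turn).** *Let $(0,\kappa)$ be the image of $(1,0)$ under the limit map of $(1-\mu)\operatorname{Id}+\mu H_\omega$, so that $0\le\kappa\le1$.*

1. *For every KM method, $\kappa\ge1-3\omega$.*
2. *For the BN method with parameter $\alpha$, $\kappa\le1-\delta_\alpha$.*

The loss in (i) vanishes with $\omega$, whereas the bound in (ii) depends on neither $\omega$ nor $\mu$.

*Proof.* In both cases the orbit stays in $\mathbb R^2_+$.

(i): Put $s_n:=\mu\lambda_n$, and let $\psi_n\in[0,\omega]$ be the angle between $x_n$ and $H_\omega x_n$. Then
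$$\frac{\|x_{n+1}\|^2}{\|x_n\|^2}=1-2s_n(1-s_n)(1-\cos\psi_n)\ge1-s_n\psi_n^2 .$$
In this step the polar angle increases by an angle whose sine is $s_n(\sin\psi_n)\|x_n\|/\|x_{n+1}\|$, and hence by at least $2s_n\psi_n/\pi$. The total increase is at most $\pi/2$, so $\sum_ns_n\psi_n\le\pi^2/4$. Therefore $\kappa\ge\kappa^2\ge1-\omega\pi^2/4\ge1-3\omega$.

(ii): Put $\sigma:=\mu\omega$ and $N:=\lceil1/(4\sigma)\rceil$, and let $n\le N$. Lemma 2.2(iv) gives $\|x_n-(1,0)\|\le(n-1)\sigma<\frac14$. Hence $x_n=(y,z)$ with $y\ge\frac34$ and $0\le z\le\frac14$, and $H_\omega$ rotates $x_n$ by the full angle $\omega$. The second coordinate of $H_\omega x_n-x_n$ is
$$y\sin\omega-z(1-\cos\omega)\ge\tfrac34\sin\omega-\tfrac18\omega^2\ge\tfrac12\omega .$$
Let $D_n$ be the second coordinate of $-d_n$. Then $D_1=0$, and $d_{n+1}=\rho_nh_n$ yields
$$D_{n+1}\ge\rho_n(D_n+\sigma/2)\qquad(n\le N).$$
Because $(n+1)(n-1+\alpha)\ge n(n+\alpha)$, induction gives $D_n\ge\sigma(n-1)/(2\alpha)$ for $n\le N+1$. Finally, (6) with $p=0$ shows that
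$$1-\kappa^2\ge\frac{(\beta-1)\sigma^2}{4\alpha^2}\sum_{n=2}^{N+1}\frac{(n-1)^2}{n}\ge\frac{(\beta-1)\sigma^2N^2}{16\alpha^2}\ge\frac{\beta-1}{256\alpha^2}=2\delta_\alpha .$$
Thus $\kappa\le1-\delta_\alpha$. ∎

## 5 Losing and Gaining Strong Convergence

Throughout this section,

$$\boxed{X=\ell^2.}$$

### Acceleration Can Destroy Strong Convergence

**Theorem 5.1.** *For every $\varepsilon>0$ there is a firmly nonexpansive, positively homogeneous $T\colon X\to X$ such that $\operatorname{Fix}T=\{0\}$, $\operatorname{Id}-T$ is $\varepsilon$-Lipschitz, and the following hold.*

1. *Every KM iteration (1) converges strongly to $0$ from every starting point. In particular, $T^nx_0\to0$ for all $x_0\in X$.*
2. *For each $\alpha>2$, the BN iteration (2) converges weakly but not strongly from an open dense set of starting points.*
3. *There is a dense $G_\delta$ set of starting points from which (2) fails to converge strongly for every $\alpha>2$.*

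The idea is to keep a main coordinate and a side coordinate. We rotate this pair $N$ times by the angle $\pi/(2N)$, and after each rotation we send the side coordinate through a turn. Under KM the turns are nearly lossless. The rotations then add up and empty the main coordinate into the side coordinate, which we finally erase. Under BN each turn removes a fixed fraction of the side coordinate. That coordinate stays of order $1/N$, and the main coordinate loses only $O(1/N)$ in total.

*Proof.* **Step 1: The gates.** Write $X=E_0\oplus E_1\oplus\cdots$ with each block $E_i=\mathbb R^3$. In $\mathbb R^3$ consider the cones
$$K=\mathbb R^3_+\ \supseteq\ F:=\{q\in K\mid q_2=0\}\ \supseteq\ L:=\mathbb R_+(1,0,0).$$
Each gate is specified by an operator on $E_i$ or on $E_{i-1}\oplus E_i$. The gate sets all earlier blocks to zero and leaves all later blocks unchanged. Its subspace $X_k$ is $E_0\oplus\cdots\oplus E_i$.

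Let $G_1$ be given by $P_L$ on $E_0$, and put $k_1:=1$ and $e_1:=(1,0,0)\in E_0$. Suppose that the gates up to $G_{k_j}$ have been defined, that the last one is $P_L$ on the current block, and that $e_j=(1,0,0)$ in this block. Set
$$N:=7j2^j,\qquad M:=N^2,\qquad\gamma:=\frac{\pi}{2N},\qquad\omega:=\frac1{6N},$$
and define the orthogonal map
$$U(q_1,q_2,q_3):=(q_1\cos\gamma-q_3\sin\gamma,\ q_1\sin\gamma+q_3\cos\gamma,\ q_2).$$
Append $N$ rounds. Each round has two parts:

- the $M$ projections of Lemma 4.2 on the current block and the next one, where $D:=L\cap U^{-1}(K)$ in the first round and $D:=F\cap U^{-1}(K)$ in the others;
- the gate $q\mapsto(\max\{q_1,0\},H_\omega(q_2,q_3))$ on that next block, which becomes the current block.

After the last round, append $P_L$ on the current block. This gate is $G_{k_{j+1}}$, and $e_{j+1}:=(1,0,0)$ in that block.

Conditions (C1) and (C3) hold by construction. Within a round, the fixed cones on the two blocks involved are
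$$W_{\pi/(2M)}\supseteq\cdots\supseteq W_{\pi/2}=\{0\}\times K\supseteq\{0\}\times F.$$
The first of them lies in $D\times\mathbb R^3$, hence in the preceding fixed cone. Also $L\subseteq F$. Every projection gate maps into its own fixed cone, and the turn gate maps into $K$. So (C2) holds.

Let $T$ be the operator (7) of this cascade, with $\mu_1\le\varepsilon/4$.

**Step 2: A planar recursion for $\theta_j$.** Fix a method and $j$. Identify $(m,0,w)\in F$ with $(m,w)\in\mathbb R^2_+$, and let $R_\gamma$ be the counterclockwise rotation by $\gamma$. By Lemmas 4.1–4.3, the limit maps of round $l$ together act on $D$ by
$$(m,w)\mapsto\cos^M\!\big(\tfrac{\pi}{2M}\big)\operatorname{diag}(1,\kappa_l)\,R_\gamma(m,w),$$
where $\kappa_l$ satisfies the bounds of Lemma 4.3. Define
$$(m_0,w_0):=(1,0),\qquad(m_l,w_l):=\operatorname{diag}(1,\kappa_l)\,R_\gamma(m_{l-1},w_{l-1})\quad(1\le l\le N).$$
By induction, $(m_l,w_l)$ has norm at most $1$ and lies in the sector of polar angles $[0,l\gamma]$. Since $N\gamma=\pi/2$, the input of each round does belong to its cone $D$. The final projection erases $w_N$, so

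$$\theta_j=\cos^{MN}\!\big(\tfrac{\pi}{2M}\big)\,m_N,\qquad\text{where}\quad\cos^{MN}\!\big(\tfrac{\pi}{2M}\big)\ge1-\frac{\pi^2N}{8M}\ge1-\frac2N. \tag{15}$$

**Step 3: KM methods.** Here $\|\operatorname{diag}(1,\kappa_l)-\operatorname{Id}\|\le3\omega$. Hence $(m_N,w_N)$ is within $3N\omega=\frac12$ of $R_\gamma^N(1,0)=(0,1)$. Thus $\theta_j\le\frac12$ for all $j$, and Proposition 3.2(i) gives (i).

**Step 4: BN methods.** Let $J:=\lceil1/\delta_\alpha\rceil$ and $j\ge J$. Then $\kappa_l\le1-1/j$, so $w_l\le(1-1/j)(\gamma+w_{l-1})$. By induction, $w_l\le j\gamma$. Consequently,
$$m_l=m_{l-1}\cos\gamma-w_{l-1}\sin\gamma\ge m_{l-1}-\tfrac12\gamma^2-j\gamma^2\ge m_{l-1}-2j\gamma^2 .$$
It follows that $m_N\ge1-j\pi^2/(2N)\ge1-5j/N$. By (15),
$$\theta_j\ge1-\frac{7j}{N}=1-2^{-j}.$$
Proposition 3.2(ii) shows that $x_n\not\to0$ for $x_0\in O_J$, while $x_n\rightharpoonup0$ by Fact 1.1. This proves (ii).

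The sets $O_J$ do not depend on the method. By Baire's theorem, $\bigcap_{J\ge2}O_J$ is a dense $G_\delta$ set, which proves (iii). ∎

**Remark 5.2 (an explicit starting point).** The vector $x_0=\sum_{i\ge1}4^{-i}e_{i^2}$ belongs to every $O_J$, because
$$g_{i^2}(x_0)=4^{-i}\big(\tfrac12-\tfrac1{\sqrt{15}}\big)-13\cdot2^{-i^2}\|x_0\|>0$$
for large $i$. For this $x_0$, every $\alpha>2$ and every weight matrix, the BN iterates satisfy
$$\limsup_n\Big\|x_{n+1}-\sum_{k=0}^nc_{n,k}T^kx_0\Big\|>0.$$
So the ergodic representation in Fact 1.2 fails even asymptotically, whatever weights are used. This happens although $T$ is positively homogeneous and as close as we please to the identity in the Lipschitz seminorm.

### Acceleration Can Create Strong Convergence

**Theorem 5.3.** *Let $(c_{n,k})$ be a weight matrix, for instance the Cesàro matrix or one from Fact 1.2. There is a firmly nonexpansive, positively homogeneous $T\colon X\to X$ with $\operatorname{Fix}T=\{0\}$ such that the following hold.*

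1. *For every $\alpha>2$, the BN iteration converges strongly from every starting point.*
2. *There is an open dense set of starting points $x_0$ from which no KM iteration converges strongly, and for which $\sum_{k=0}^nc_{n,k}T^kx_0$ does not converge strongly either.*

*Proof.* Let $(e_j)_{j\geq1}$ be the standard basis, and put $X_j:=\operatorname{span}\{e_1,\dots,e_j\}$ and $k_j:=j$. The gate $G_1$ replaces the first coordinate by its positive part. The gate $G_{j+1}$ sets coordinates $1,\dots,j-1$ to zero, applies $H_\omega$ with $\omega=2^{-j}/3$ to coordinates $j$ and $j+1$, and keeps the others. This is a cascade. In constructing (7), take $t'_j$ so large that

$$\sum_{i<t_j}c_{t'_j,i}\le2^{-j}. \tag{16}$$

By Lemma 4.3, $\theta_j\le1-\delta_\alpha$ for BN, and $\theta_j\ge1-2^{-j}$ for KM. Proposition 3.2 gives (i), and it gives the KM part of (ii) on $O_2$.

Let $x_0\in O_2$. Then $\|T^ix_0\|$ decreases to some $r>0$. By (12), all $T^ix_0$ with $t_j\le i\le t'_j$ lie within $o(1)$ of $r_je_j$ as $j\to\infty$. In particular, $r_j\to r$. By (16), the mean with index $t'_j$ is $re_j+o(1)$. The sequence of means is therefore not relatively compact, and it cannot converge strongly. ∎

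## 6 The Case of a Proximal Mapping

Theorems 5.1 and 5.3 cannot be strengthened from firmly nonexpansive operators to proximal mappings. The proof follows the asymptotic equivalence approach used in [9] and surveyed in [12]. The new ingredient is the identity (5).

**Theorem 6.1.** *Let $T$ be a proximal mapping on a real Hilbert space with $\operatorname{Fix}T\ne\varnothing$, and let $\alpha>2$. The BN iteration converges strongly from every starting point if and only if the Picard iteration does.*

*Proof.* We have $A:=\operatorname{Id}-T=\nabla f$, where $f$ is the Moreau envelope, normalized so that $\min f=0$. Thus $f$ is convex, $A$ is nonexpansive, and $f^{-1}(0)=\operatorname{Fix}T$. Fix $p\in\operatorname{Fix}T$.

For $\lambda\in\left]0,1\right]$, call $(w_k)_{k\geq0}$ a *$\lambda$-sequence* if $w_{k+1}=w_k-\lambda Aw_k$. The descent lemma and convexity give

$$\lambda\|Aw_k\|^2\le2\big(f(w_k)-f(w_{k+1})\big),\qquad2\lambda f(w_{k+1})\le\|w_k-p\|^2-\|w_{k+1}-p\|^2. \tag{17}$$

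Hence $f(w_k)\to0$. Summation by parts shows that, for $m\ge0$,

$$\sum_{k\ge0}(m+k)\|Aw_k\|^2\le\frac{2mf(w_0)}{\lambda}+\frac{\|w_0-p\|^2}{\lambda^2}. \tag{18}$$

Let $\mathrm P(\lambda)$ be the statement that all $\lambda$-sequences converge strongly. We use the following observation in each step. If, for every $\varepsilon>0$, a sequence or curve is eventually within $\varepsilon$ of a strongly convergent one, then it is Cauchy.

**Step 1: $\mathrm P(\lambda)$ does not depend on $\lambda$.** Let $u$ be the piecewise linear curve with $u(k\lambda)=w_k$, and let $\bar u(t):=w_{\lfloor t/\lambda\rfloor}$. Then $\dot u=-A\bar u$ almost everywhere and $\|u-\bar u\|\le\|A\bar u\|$. By (17), $\int_0^\infty\|A\bar u\|^2\le2f(w_0)$.

Define $v$ and $\bar v$ likewise, with another step $\lambda'$ and the same $w_0$. Monotonicity of $A$ gives
$$\tfrac{d}{dt}\|u-v\|^2\le-2\langle A\bar u-A\bar v,(u-\bar u)-(v-\bar v)\rangle\le4\|A\bar u\|^2+4\|A\bar v\|^2.$$
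So $\sup_t\|u(t)-v(t)\|^2\le16f(w_0)$. Apply this with $w_m$ in place of $w_0$ and let $m\to\infty$. We obtain $\mathrm P(\lambda')\Rightarrow\mathrm P(\lambda)$.

**Step 2: $\mathrm P(\nu)$ implies strong convergence of BN.** Let $(x_n)$ be BN iterates, and let $(v_n)_{n\ge m}$ be the $\nu$-sequence with $v_m=x_m$. By (5), $V_{n+1}\le V_n+\|h_n\|\|Av_n\|$. Hence
$$\nu\sup_{n\ge m}\|x_n-v_n\|^2\le\|d_m\|^2+\Big(\sum_{n\ge m}\frac{\|h_n\|^2}{n}\Big)^{1/2}\Big(\sum_{n\ge m}n\|Av_n\|^2\Big)^{1/2}.$$
By Fact 1.1, $f(x_m)\le\|Ax_m\|\|x_m-p\|=o(1/m)$. So (18) bounds the last factor uniformly in $m$. By (6), $\liminf_m\|d_m\|=0$. Since $\|h_n\|\le\alpha\|d_{n+1}\|$, (6) also gives $\sum_n\|h_n\|^2/n<\infty$. The right-hand side is thus arbitrarily small for suitable $m$, and $(x_n)$ converges strongly.

**Step 3: Strong convergence of BN implies $\mathrm P(\nu)$.** Let $(w_k)$ be a $\nu$-sequence. Start the BN iteration at $x_0:=w_m$, and put $v_n:=w_{m+n-1}$. Then $V_1\le\|Aw_m\|^2$. For all $h,g\in X$,
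$$\rho_n^2\|h\|^2-\|h-g\|^2\le\frac{\rho_n^2}{1-\rho_n^2}\|g\|^2\le n\|g\|^2.$$
Therefore (5) yields
$$\nu\sup_{n\ge1}\|x_n-w_{m+n-1}\|^2\le\|Aw_m\|^2+\sum_{k\ge m}(k+1)\|Aw_k\|^2 .$$
By (18), the right-hand side tends to $0$ as $m\to\infty$. So $(w_k)$ converges strongly.

Since $\mathrm P(1)$ is strong convergence of the Picard iteration from every starting point, the proof is complete. ∎

**Remark 6.2.** There are proximal mappings with a fixed point for which some Picard orbit does not converge strongly [9], [4]. By Theorem 6.1, for each of them and each $\alpha>2$, the BN iteration also fails to converge strongly from some starting point. For proximal mappings, then, a failure of BN is always accompanied by a failure of the Picard iteration. In Theorem 5.1 the failure is caused by the acceleration itself.

**Remark 6.3 (future work).** As in [3], we have treated only the basic iteration (2). We do not know whether the operator in Theorem 5.1 can be chosen smooth, or as a composition of finitely many projectors.
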